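\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[centering]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{ssmptn}[thrm]{Assumption}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{xmpl}[thrm]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[A short proof of local sensitivity and turnpike estimates]
{A short proof of local exponential sensitivity and turnpike estimates for semilinear parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the local sensitivity and turnpike results of Gr\"une, Schaller and Schiela for semilinear heat equations with a bounded control operator. We assume, uniformly in the time horizon, a bounded reference state and adjoint, a nonnegative state Hessian of the Lagrangian, a coercive form of stabilizability and detectability, and smoothness of the nonlinear terms in $L_p$. The linearized extremal equations become coercive when they are tested with a fixed rotation of the state-adjoint pair. This one inequality yields their solvability and a horizon-independent bound. Banach's fixed point theorem then gives the locally unique solution of the perturbed nonlinear system together with its exponential estimates. No semigroup estimates or Riccati equations are used, and the perturbations need only be small on each time interval of unit length.
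\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is a theorem of Gr\"une, Schaller and Schiela \cite{GSS} on the extremal equations, i.e., the first-order optimality system, of a semilinear parabolic control problem on $[0,T]$. Suppose that a reference state and adjoint are bounded, that the state Hessian of the Lagrangian is nonnegative along them, that the linearized dynamics can be made coercive by feedback and by output injection, and that the nonlinear terms are smooth in a suitable $L_p$-space, all uniformly in $T$. Then every small perturbation of the system has a solution near the reference, and the influence of the perturbation decays exponentially in time. The admissible size, the rate and the constants do not depend on $T$.

Two consequences are drawn in \cite{GSS}. For a steady reference one obtains a local exponential turnpike property, including estimates for time and space derivatives. For a time-dependent reference one finds that errors committed late have little effect near $t=0$, which justifies coarse late-time grids in Model Predictive Control.

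We recall the methods available for results of this kind. Riccati equations and dichotomies at a steady or periodic reference are used in \cite{BP,PZ16,TZeZ,TZZ,TZ}. For discrete-time systems, \cite{HS} combines a Green kernel with a weighted contraction. Energy methods appear in \cite{PZ13}, were developed for linear quadratic problems in \cite{GSS19,GSS20}, and were recently applied to linear dissipative hyperbolic systems in \cite{Yang}. The proof in \cite{GSS} belongs to this last group. It joins closed-loop estimates for state and adjoint by a duality identity. It obtains $L_p$-bounds from the smoothing of analytic semigroups on the Lebesgue scale, an auxiliary stabilized equation and a convolution inequality. A Neumann series carries these bounds to scaled spaces, where an implicit function theorem with two pairs of norms is applied.

Our proof rests on the following observation. If the linearized state equation is tested with $x-\kappa\lambda$ and the linearized adjoint equation with $\lambda+\kappa x$, then the sum is coercive for a suitable constant $\kappa$. The same test is coercive for two uncoupled heat equations, and hence along the segment between the two systems. This gives invertibility and the $T$-independent bound at once. The $L_p$-bounds are then an elementary embedding, so the whole semigroup argument disappears, and with it two of the three stabilizability assumptions of \cite{GSS} and the lower bound on the derivative of the nonlinearity. The nonlinear result follows from one contraction estimate, read with three choices of the weight.

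Several ingredients are borrowed. The test is a linear combination of the energy and duality identities of \cite{GSS19,PZ13}. Test functions that mix state and adjoint are familiar from inf-sup estimates, see, e.g., \cite{LSTY}. Indefinite quadratic forms were combined with continuation for forward-backward stochastic equations by Hu and Peng \cite{HP} and Yong \cite{Yong}. The commutator identity for the weights comes from \cite{GSS19}, the passage to the nonlinear problem by contraction is classical and also underlies \cite{GSS}, and translated weights are a standard tool on unbounded domains, cf.\ \cite{MS}.

We recover Theorems 19 and 22 and Corollaries 23 and 24 of \cite{GSS}, with all their norms, exponents and decay rates. (Numbers and comparisons refer to the arXiv version of August 2020.) Two points in these statements have to be made explicit. First, the estimates concern the extremal near the reference, which is the one constructed in \cite{GSS}. The hypotheses at the reference do not imply them for global minimizers. Second, a time-dependent reference adjoint has to be bounded uniformly in $T$, whereas \cite{GSS} lists this requirement only for the state. Examples \ref{ex:global} and \ref{ex:adjoint} show that neither point can be omitted.

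Section \ref{sec:setting} fixes the setting. The linearized system is treated in Section \ref{sec:linear} and the nonlinear remainder in Section \ref{sec:remainder}. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}, followed by the turnpike and sensitivity estimates and the two examples.

\section{Setting and preliminaries}\label{sec:setting}
Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded domain and let $V$ be $H^1_0(\Omega)$ or $H^1(\Omega)$. Let $A$ be a self-adjoint operator in $L_2(\Omega)$ such that $-A$ is positive definite and $D((-A)^{1/2})=V$ with equivalent norms. The elliptic operators of \cite{GSS}, with Dirichlet or Neumann conditions, are of this type. With $U=L_2(\Omega_c)$, $\Omega_c\subset\Omega$, and $B\in L(U,L_2(\Omega))$, the control problem reads
\begin{align*}
&\min_{(x,u)}\int_0^T\bar J(t,x(t))+\tfrac12\|R(u(t)-u_d(t))\|_U^2\,dt\\
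&\text{s.t. }x'=Ax-f(x)+Bu+d,\qquad x(0)=x_0.
\end{align*}
Here $f\in C^2(\mathbb R)$, $u_d\in L_2(0,T;U)$, $d\in L_2(0,T;V^*)$ and $x_0\in L_2(\Omega)$. The operator $Q:=R^*R$ and its inverse are bounded, uniformly in time if $R$ depends on $t$. We write $J_x$ and $J_{xx}$ for the gradient and the Hessian of $\bar J(t,\cdot)$, evaluated pointwise in time. Put $G:=BQ^{-1}B^*$. After substituting $u=u_d+Q^{-1}B^*\lambda$, the extremal equations are
\begin{equation}\label{eq:extremal}
L_r'(x,\lambda):=\begin{pmatrix}
-\lambda'-A\lambda+f'(x)\lambda+J_x(x)\\ \lambda(T)\\
x'-Ax+f(x)-G\lambda-Bu_d-d\\ x(0)-x_0
\end{pmatrix}=0 .
\end{equation}
We study $L_r'$ near a reference $z^0=(x^0,\lambda^0)$, which may depend on $T$. Its components are essentially bounded functions in $L_2(0,T;V)\cap H^1(0,T;V^*)$.

The scalar product and norm of $L_2(\Omega)$ are $\ip\cdot\cdot$ and $\|\cdot\|$. We abbreviate $L_q:=L_q((0,T)\times\Omega)$, with norm $\|\cdot\|_q$, and write $\ip\cdot\cdot_2$ for the scalar products of $L_2$ and $L_2(0,T;U)$. For integers $0\le j<T$ let $I_j:=[j,j+1]\cap[0,T]$, and let $\|\cdot\|_{q,j}$ be the norm of $L_q(I_j\times\Omega)$. An exponent $2\le p<\infty$ is \emph{admissible} if $(n-2)p\le2n$, so that $V\hookrightarrow L_p(\Omega)$. Products carry the Euclidean product norm, and $c$ denotes constants independent of $T>0$.

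Increments of $z^0$ and perturbations $\eps=(\eps_1,\eps_T,\eps_2,\eps_0)$ are taken from the Banach spaces $Z:=W^2$ and $E:=(L_2\times V)^2$, where
\begin{align*}
W&:=\{v\in L_2(0,T;D(A))\mid v'\in L_2\},\\
\|v\|_W&:=\|v\|_{L_2(0,T;D(A))}+\|v'\|_2+\max_{t\in[0,T]}\|v(t)\|_V .
\end{align*}
We need only the following classical facts about the heat equation, cf.\ \cite[Part II-1]{BDDM}. One has $W\subset C([0,T];V)$, the map $v\mapsto(v'-Av,v(0))$ is a bijection from $W$ to $L_2\times V$, and $g(t):=\|(-A)^{1/2}v(t)\|^2$ is absolutely continuous with $g'=-2\ip{Av}{v'}$. (In an eigenbasis of $A$ they reduce to statements about scalar linear ODEs.) Define
\[
M_0\colon Z\to E,\qquad M_0(x,\lambda):=(-\lambda'-A\lambda,\ \lambda(T),\ x'-Ax,\ x(0)).
\]

\begin{lmm}\label{lem:heat}
The operator $M_0$ is bijective and $\|z\|_Z\le c\|M_0z\|_E$. For $v\in W$, $2\le p_1\le\infty$ and admissible $p_2$,
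\begin{equation}\label{eq:embedding}
\|v\|^2_{L_{p_1}(0,T;L_{p_2}(\Omega))}\le c\sum_j\max_{t\in I_j}\|v(t)\|_V^2\le c\|v\|_W^2 .
\end{equation}
\end{lmm}
\begin{proof}
Expanding the square gives
\[
\int_0^t\|v'-Av\|^2\,d\tau+g(0)=\int_0^t\|v'\|^2+\|Av\|^2\,d\tau+g(t).
\]
Applied to $x$ and to $\lambda(T-\cdot)$, this and the facts above prove the first claim. The left inequality in \eqref{eq:embedding} follows from $V\hookrightarrow L_{p_2}(\Omega)$, $|I_j|\le1$ and $\ell_2\subset\ell_{p_1}$. For the right one, sum $\max_{I_j}g\le\int_{I_j}(g+|g'|)\,dt$ over the intervals of length one. At most one interval is shorter, and its term is at most $\|v\|_W^2$.
\end{proof}

Finally, a \emph{$\mu$-scaling} is a positive Lipschitz function $s$ on $[0,T]$ with $|s'|\le\mu s$ a.e. Examples are
\[
1,\qquad e^{-\mu t},\qquad\frac1{e^{-\mu t}+e^{-\mu(T-t)}},\qquad s_\tau(t):=e^{-\mu|t-\tau|}\quad(\tau\in[0,T]).
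\]
A scaling acts on $Z$ by multiplication and on $E$ by $s\eps:=(s\eps_1,s(T)\eps_T,s\eps_2,s(0)\eps_0)$.

\section{A $T$-independent bound for the linearized extremal equations}\label{sec:linear}
We make the following assumption on the linearization at $z^0$.

\begin{ssmptn}\label{as:lin}
There are $K,\alpha>0$, independent of $T$, with these properties.
\begin{enumerate}[i)]
\item $\|x^0\|_\infty\le K$, and $J_{xx}(x^0)+f''(x^0)\lambda^0=C^2$, where $C$ is multiplication by a real function bounded by $K$.
\item There are linear operators $K_B\colon L_2\to L_2(0,T;U)$ and $K_C\colon L_2\to L_2$ of norm at most $K$ such that, for all $v\in L_2(0,T;D(A))$,
\begin{align*}
-\ip{(A-f'(x^0)+BK_B)v}{v}_2&\ge\alpha\|v\|_2^2,\\
-\ip{(A-f'(x^0)+CK_C)v}{v}_2&\ge\alpha\|v\|_2^2 .
\end{align*}
\end{enumerate}
\end{ssmptn}

This is contained in the hypothesis of Lemma 13 and in Assumption 15 iii), iv) of \cite{GSS}. Parts i) and ii) of the latter will not be needed. With $a:=f'(x^0)$, the linearization of \eqref{eq:extremal} at $z^0$ is
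\[
M:=M_0+S,\qquad S(x,\lambda):=(C^2x+a\lambda,\ 0,\ ax-G\lambda,\ 0),
\]
and $\|Sz\|_E\le c\|z\|_2$.

\begin{thrm}\label{thm:linear}
Under Assumption \ref{as:lin}, $M\colon Z\to E$ is bijective, and $\|z\|_Z\le c_0\|Mz\|_E$ for all $z\in Z$ with $c_0$ independent of $T$.
\end{thrm}
\begin{proof}
For $\eps\in E$, $z=(x,\lambda)\in Z$ and a number $\kappa>0$ to be chosen, put
\[
[\eps,z]:=\ip{\eps_1}{\lambda+\kappa x}_2+\ip{\eps_T}{(\lambda+\kappa x)(T)}
+\ip{\eps_2}{x-\kappa\lambda}_2+\ip{\eps_0}{(x-\kappa\lambda)(0)} .
\]
Abbreviate $b^2:=\frac12\|z(0)\|^2+\frac12\|z(T)\|^2$ and $y^2:=\|Cx\|_2^2+\ip{G\lambda}{\lambda}_2$ with $b,y\ge0$. In $[M_0z,z]$ the terms containing $\kappa$ cancel, by the symmetry of $A$ and integration by parts in time. In $[Sz,z]$ the two terms $\pm\kappa\ip{ax}{\lambda}_2$ cancel. What remains is
\begin{align*}
[M_0z,z]&=b^2-\ip{Ax}{x}_2-\ip{A\lambda}{\lambda}_2,\\
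[Sz,z]&=\kappa y^2+\ip{ax}{x}_2+\ip{a\lambda}{\lambda}_2+\ip{Cx}{C\lambda}_2-\ip{G\lambda}{x}_2 .
\end{align*}
We add these lines and use Assumption \ref{as:lin} ii), with $K_C$ for $x$ and $K_B$ for $\lambda$:
\[
[Mz,z]\ge b^2+\alpha\|z\|_2^2+\kappa y^2+\ip{Cx}{K_Cx+C\lambda}_2+\ip{B^*\lambda}{K_B\lambda-Q^{-1}B^*x}_2 .
\]
The norms of $Cx$ and $B^*\lambda$ are at most $cy$. Hence the last two terms together are bounded in modulus by $ky\|z\|_2\le\frac\alpha2\|z\|_2^2+\frac{k^2}{2\alpha}y^2$, where $k>0$ depends neither on $T$ nor on $\kappa$. Choose $\kappa:=k^2/(2\alpha)$ and set $M_\theta:=M_0+\theta S$. We have shown that
\begin{equation}\label{eq:coercive}
[M_\theta z,z]\ge\beta\,(b^2+\|z\|_2^2)
\end{equation}
for $\theta=1$, with $\beta>0$ independent of $T$. After decreasing $\beta$ it also holds for $\theta=0$, because $-A$ is positive definite. The left side is affine in $\theta$, so \eqref{eq:coercive} holds for all $\theta\in[0,1]$.

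Since $[\eps,z]\le c\|\eps\|_E(b^2+\|z\|_2^2)^{1/2}$, we get $\|z\|_2\le c\|M_\theta z\|_E$. Lemma \ref{lem:heat} then gives
\[
\|z\|_Z\le c\|M_\theta z-\theta Sz\|_E\le c_0\|M_\theta z\|_E\qquad\text{for all }\theta\in[0,1].
\]
The method of continuity \cite[Theorem 5.2]{GT} states that, if a segment of bounded operators between Banach spaces obeys such a uniform bound and one endpoint is onto, then so is the other. As $M_0$ is onto, so is $M$.
\end{proof}

From now on, $m>0$ is any $T$-independent constant such that
\begin{equation}\label{eq:m}
\|z\|_2\le m\|Mz\|_E\qquad\text{for all }z\in Z .
\end{equation}
One may take $m=c_0$. One may also take any uniform bound for the norm of $M^{-1}$ that restricts the rate in \cite[Theorem 19]{GSS}, because the solution norm used there dominates $\|z\|_2$. Thus the condition $\mu<1/m$ includes the rates of \cite{GSS}.

\begin{crllr}\label{cor:scaled}
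Let Assumption \ref{as:lin} hold, let $0<\mu<1/m$ and put $c_1:=c_0/(1-\mu m)$. Then $\|sz\|_Z\le c_1\|sMz\|_E$ for every $z\in Z$ and every $\mu$-scaling $s$.
\end{crllr}
\begin{proof}
We have $M(sz)=sMz+(-s'\lambda,0,s'x,0)$. By \eqref{eq:m}, the last term has norm at most $\mu\|sz\|_2\le\mu m\|M(sz)\|_E$. Hence $(1-\mu m)\|M(sz)\|_E\le\|sMz\|_E$, and Theorem \ref{thm:linear} applies to $sz$.
\end{proof}

By \eqref{eq:embedding}, both results also bound $z$, resp.\ $sz$, in $L_{p_1}(0,T;L_{p_2}(\Omega))$ for all $2\le p_1\le\infty$ and all admissible $p_2$. This proves \cite[Theorem 19]{GSS}.

\section{Superposition operators on unit time intervals}\label{sec:remainder}
We turn to the nonlinear terms. For a superposition operator $F$ we write $\delta_vF:=F(x^0+v)-F(x^0)$.

\begin{ssmptn}\label{as:nonlin}
We have $\|\lambda^0\|_\infty\le K$. For some admissible $p$, the maps $x\mapsto f(x)$ and $x\mapsto J_x(x)$ from $L_p$ to $L_2$ are of class $C^2$ and $C^1$, respectively. There is a function $\varphi$, independent of $T$, with $\varphi(r)\to0$ as $r\to0$, such that
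\begin{equation}\label{eq:modulus}
\begin{split}
\|(\delta_vJ_{xx})h\|_{2,j}+\|(\delta_vf')h\|_{2,j}&\le\varphi(r)\|h\|_{p,j},\\
\|(\delta_vf'')hk\|_{2,j}&\le\varphi(r)\|h\|_{p,j}\|k\|_{p,j}
\end{split}
\end{equation}
for all small $r>0$, all $j$ and all $v,h,k\in L_p$ with $\|v\|_{p,j}\le r$.
\end{ssmptn}

The $T$-uniform continuity of the derivatives assumed in \cite[Theorem 22]{GSS} gives \eqref{eq:modulus} with norms over all of $[0,T]$. Multiplying $v,h,k$ by the indicator function of $I_j$ yields the form stated here. The bound on $\lambda^0$ is automatic for a bounded steady reference; for other references see Example \ref{ex:adjoint}.

For $z=(x,\lambda)\in Z$ we have $L_r'(z^0+z)-L_r'(z^0)=Mz+N(z)$ with
\[
N(z):=\big(\delta_xJ_x+(\delta_xf')(\lambda^0+\lambda)-C^2x,\ 0,\ \delta_xf-ax,\ 0\big).
\]
Under Assumption \ref{as:nonlin}, $N\colon Z\to E$ is of class $C^1$, and $N(0)=0$.

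\begin{lmm}\label{lem:remainder}
Let Assumptions \ref{as:lin} and \ref{as:nonlin} hold. For every $\eta>0$ there is $r_Z>0$, independent of $T$, such that
\[
\|s(N(z)-N(\tilde z))\|_E\le\eta\|s(z-\tilde z)\|_Z
\]
for every scaling $s$ and all $z,\tilde z$ in the tube $\mathcal U:=\{z\in Z\mid\max_t\|z(t)\|_{V^2}\le r_Z\}$.
\end{lmm}
\begin{proof}
The derivative of $N$ in the direction $w=(h,k)$ is
\[
N'(z)w=\big((\delta_xJ_{xx})h+(\delta_xf')k+(\delta_xf'')(\lambda^0+\lambda)h+f''(x^0)\lambda h,\ 0,\ (\delta_xf')h,\ 0\big).
\]
Let $\|z\|_{p,j}\le r$ with $r\le1$ small. Then $\|\lambda^0+\lambda\|_{p,j}\le c$, and \eqref{eq:modulus} covers all terms except $f''(x^0)\lambda h$. If $p\ge4$, H\"older's inequality gives $\|f''(x^0)\lambda h\|_{2,j}\le cr\|h\|_{p,j}$. If $p<4$, then $f''\equiv0$, since twice differentiability at a constant function $\xi$ requires $f''(\xi)h^2\in L_2$ also for $h\in L_p\setminus L_4$. In both cases
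\begin{equation}\label{eq:slab}
\|N'(z)w\|_{2,j}\le c(\varphi(r)+r)\|w\|_{p,j}.
\end{equation}
For $z\in\mathcal U$ this holds for all $j$ with $r=cr_Z$. We square, sum over $j$, and use $\|w\|_{p,j}\le c\max_{I_j}\|w(t)\|_{V^2}$ and \eqref{eq:embedding}. If $r_Z$ is small, we obtain $\|N'(z)w\|_E\le\eta\|w\|_Z$ for $z\in\mathcal U$. The tube is convex and $N'(z)$ acts pointwise in time, so the claim follows from
\[
s(N(z)-N(\tilde z))=\int_0^1N'(\tilde z+\theta(z-\tilde z))\big(s(z-\tilde z)\big)\,d\theta.\qedhere
\]
\end{proof}

\section{Exponential turnpike and sensitivity results}\label{sec:main}
We can now prove the main result.

\begin{thrm}\label{thm:main}
Let Assumptions \ref{as:lin} and \ref{as:nonlin} hold and let $0<\mu<1/m$, with $m$ as in \eqref{eq:m}. There are $r_E,r_Z,c>0$, independent of $T$, with the following property. If $\eps\in E$ satisfies
\begin{equation}\label{eq:small}
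\|s_\tau\eps\|_E\le r_E\qquad\text{for all }\tau\in[0,T],
\end{equation}
in particular if $\|\eps\|_E\le r_E$, then
\[
L_r'(z^0+\delta z)=L_r'(z^0)+\eps
\]
has exactly one solution $\delta z=(\delta x,\delta\lambda)\in Z$ with $\max_t\|\delta z(t)\|_{V^2}\le r_Z$. With $\delta u:=Q^{-1}B^*\delta\lambda$, it satisfies
\begin{equation}\label{eq:main}
\|s\,\delta z\|_Z+\|s\,\delta z\|_p+\|s\,\delta u\|_{L_\infty(0,T;U)}\le c\|s\eps\|_E
\end{equation}
for every $\mu$-scaling $s$.
\end{thrm}
\begin{proof}
Take $r_Z$ and $\mathcal U$ from Lemma \ref{lem:remainder} with $\eta=1/(2c_1)$, and put $r_E:=r_Z/(2c_1)$. The solutions are the fixed points of $\Phi(z):=M^{-1}(\eps-N(z))$. By Corollary \ref{cor:scaled} and Lemma \ref{lem:remainder}, for $z,\tilde z\in\mathcal U$ and every $\mu$-scaling $s$,
\begin{equation}\label{eq:contraction}
\|s(\Phi(z)-\Phi(\tilde z))\|_Z\le\tfrac12\|s(z-\tilde z)\|_Z,\qquad
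\|s\Phi(z)\|_Z\le c_1\|s\eps\|_E+\tfrac12\|sz\|_Z .
\end{equation}
The set $\mathcal B:=\{z\in Z\mid\|s_\tau z\|_Z\le r_Z\text{ for all }\tau\in[0,T]\}$ is closed and contains $0$. It lies in $\mathcal U$ because $s_\tau(\tau)=1$. With $s=s_\tau$, \eqref{eq:contraction} shows that $\Phi$ maps $\mathcal B$ into itself. With $s=1$, it shows that $\Phi$ contracts distances on $\mathcal U$. So $\Phi$ has a fixed point $\delta z\in\mathcal B$ and no other one in $\mathcal U$. With arbitrary $s$, \eqref{eq:contraction} now gives $\|s\,\delta z\|_Z\le2c_1\|s\eps\|_E$. The other two terms in \eqref{eq:main} are at most $c\|s\,\delta z\|_Z$, by \eqref{eq:embedding} and the boundedness of $Q^{-1}B^*$.
\end{proof}

The constants depend on the reference only through $K$, $\alpha$, $\varphi$ and $m$. We call $z^0+\delta z$ \emph{the solution near $z^0$}.

For the turnpike property, let $\bar J$, $R$, $u_d$ and $d$ be independent of time, and let $\bar z=(\bar x,\bar\lambda)\in(V\cap L_\infty(\Omega))^2$ solve the steady extremal equations
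\[
-A\bar\lambda+f'(\bar x)\bar\lambda+J_x(\bar x)=0,\qquad -A\bar x+f(\bar x)=B\bar u+d,\qquad \bar u=u_d+Q^{-1}B^*\bar\lambda .
\]

\begin{crllr}[Turnpike property]\label{cor:turnpike}
Let Assumptions \ref{as:lin} and \ref{as:nonlin} hold at $z^0=\bar z$, and let $0<\mu<1/m$. There are $r_E,c>0$, independent of $T$, such that for $\|x_0-\bar x\|_V+\|\bar\lambda\|_V\le r_E$ the system \eqref{eq:extremal} has a unique solution $z=(x,\lambda)$ near $\bar z$. With its control $u$ and $s(t)=(e^{-\mu t}+e^{-\mu(T-t)})^{-1}$,
\[
\|s(z-\bar z)\|_Z+\|s(z-\bar z)\|_p+\|s(u-\bar u)\|_{L_\infty(0,T;U)}\le c\big(\|x_0-\bar x\|_V+\|\bar\lambda\|_V\big).
\]
\end{crllr}
\begin{proof}
Apply Theorem \ref{thm:main} to $\eps=-L_r'(\bar z)=(0,-\bar\lambda,0,x_0-\bar x)$ and note that $s(0)=s(T)\le1$.
\end{proof}

\begin{crllr}[Sensitivity]\label{cor:sensitivity}
Let $z^0$ solve \eqref{eq:extremal} and satisfy Assumptions \ref{as:lin} and \ref{as:nonlin}. Let $0<\mu<1/m$ and $2\le q_1,q_2\le\infty$. There are $r,c>0$, independent of $T$, such that for
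\[
\|\eps_1\|_{q_1}+\|\eps_T\|_V+\|\eps_2\|_{q_2}+\|\eps_0\|_V\le r
\]
the system $L_r'(z)=\eps$ has a unique solution $z^0+\delta z$ near $z^0$, and
\begin{multline*}
\|e^{-\mu t}\delta z\|_Z+\|e^{-\mu t}\delta z\|_p+\|e^{-\mu t}\delta u\|_{L_\infty(0,T;U)}\\
\le c\big(\|e^{-\mu t}\eps_1\|_2+e^{-\mu T}\|\eps_T\|_V+\|e^{-\mu t}\eps_2\|_2+\|\eps_0\|_V\big).
\end{multline*}
\end{crllr}
\begin{proof}
Each $L_q$-norm of $s_\tau$ is bounded independently of $\tau$ and $T$. By H\"older's inequality, $\|s_\tau\eps_i\|_2\le c\|\eps_i\|_{q_i}$ for $i=1,2$, so \eqref{eq:small} holds if $r$ is small. Take $s=e^{-\mu t}$ in \eqref{eq:main}.
\end{proof}

These are Corollaries 23 and 24 of \cite{GSS}, the latter being the case $(q_1,q_2)=(p,2)$. The proof is now complete. The rest of this section relates it to the other statements of \cite{GSS} and explains the two points raised in the introduction.

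\begin{rmrk}
\begin{enumerate}[i)]
\item Theorem 22 of \cite{GSS} asserts that, uniformly in $T$, $M^{-1}$ is bounded and $N$ has small difference quotients near $0$, in scaled and unscaled norms. This is Corollary \ref{cor:scaled} together with Lemma \ref{lem:remainder}. The solution norm of \cite{GSS} has $\|v\|_p$ in place of $\max_t\|v(t)\|_V$. For $T\ge1$ the two norms are uniformly equivalent, by the proof of Lemma \ref{lem:heat}. For $T<1$ the required bound on $N'$ is \eqref{eq:slab} itself.
\item We did not use the abstract implicit function theorem \cite[Theorem 1]{GSS}, but the map $\Phi$ proves it as well. Its hypothesis ii) makes $N$ Lipschitz with constant $\eta=1/(2\|M^{-1}\|)$ on a ball of some radius $r_Z$. So $\Phi$ contracts this ball if $\|\eps\|_E\le\eta r_Z$, and $\|\delta z\|_Z\le2\|M^{-1}\|\|\eps\|_E$. Let $m_s$ be the norm of $M^{-1}$ between the scaled spaces $E_s$ and $Z_s$. After decreasing $r_Z$, hypothesis iii) gives $\|N(\delta z)\|_{E_s}\le\|\delta z\|_{Z_s}/(2m_s)$, whence $\|\delta z\|_{Z_s}\le2m_s\|\eps\|_{E_s}$. Each step is uniform in $T$ if its hypotheses are.
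\item For $n=2$ and $D(A)\subset H^2(\Omega)$, \cite[Remark 20]{GSS} also mentions $p_2=\infty$ with $p_1<\infty$. This norm is likewise at most $c\|v\|_W$, by the interpolation inequality $\|v\|_{L_\infty(\Omega)}\le c\|v\|_{H^2(\Omega)}^{2/p_1}\|v\|_{H^1(\Omega)}^{1-2/p_1}$.
\item The exponent $p=2n/(n-2)$ for $n\ge3$ is excluded in \cite{GSS} and admissible here. For a quadratic tracking cost, $f(x)=x^3$ thus satisfies Assumption \ref{as:nonlin} with $p=6$ at every uniformly bounded reference, for $n=2$ and $n=3$.
\end{enumerate}
\end{rmrk}

In both examples below we take $n=2$, $p=6$, $A=\Delta-1$ with Neumann conditions, $\Omega_c=\Omega$, $R=I$, and $u_d$, $d$, $x_0$ equal to zero. In both, $f'(x^0)=0$, so all stabilizability conditions hold with zero feedback.

\begin{xmpl}[Global minimizers need not be near the reference]\label{ex:global}
Let $e_1,e_2$ be orthonormal eigenfunctions of $-A$ with eigenvalues $\nu_1\ne\nu_2$. For $\gamma>0$ put
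\[
f=0,\qquad Bu=\ip{u}{e_1}(e_1+e_2),\qquad \bar J(x)=-\frac{\gamma\,\xi^4}{1+\xi^4},\qquad \xi=\ip{x}{\nu_1e_1-\nu_2e_2}.
\]
Every controlled steady state has $\xi=0$. Hence the steady optimum and its adjoint are zero, Assumptions \ref{as:lin} and \ref{as:nonlin} hold there with $C=0$, and the extremal near it is $z=0$. Global minimizers of the dynamic problem exist, because $\bar J$ is bounded and $u\mapsto\xi$ is compact into $C([0,T])$. For $u(t)=\sin(t)e_1$, the function $\xi(t)$ approaches a sinusoid of amplitude $|\frac{\nu_1}{\mathrm i+\nu_1}-\frac{\nu_2}{\mathrm i+\nu_2}|>0$. So for large $\gamma$ the optimal value tends to $-\infty$ as $T\to\infty$. A bound $\|x(t)\|\le c(e^{-\mu t}+e^{-\mu(T-t)})$ for the minimizers would keep this value bounded below, and therefore cannot hold.
\end{xmpl}

\begin{xmpl}[The uniform bound on $\lambda^0$ cannot be omitted]\label{ex:adjoint}
Let $f(x)=x^3$, $B=0$ and $\bar J(t,x)=\frac12\|x-e^t\|^2$. The extremal is $x^0=0$, $\lambda^0=(T-t)e^t$. Here $C=I$, and all our assumptions hold except that $\|\lambda^0\|_\infty$ grows with $T$. Perturb only the initial value, by a constant $\eps_0>0$. The perturbed solution is constant in space. Its state solves $x'+x+x^3=0$, $x(0)=\eps_0$, so it is positive and independent of $T$. The adjoint increment solves
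\[
-\delta\lambda'+(1+3x^2)\delta\lambda=-x-3x^2(T-t)e^t,\qquad\delta\lambda(T)=0 .
\]
By variation of constants, $\delta\lambda(0)\to-\infty$ as $T\to\infty$, however small $\eps_0$ is. Thus the estimate of Corollary \ref{cor:sensitivity} fails.
\end{xmpl}

\section{Conclusion and outlook}
Under Assumptions \ref{as:lin} and \ref{as:nonlin}, the local sensitivity and turnpike estimates follow from the coercivity inequality \eqref{eq:coercive}, the energy identity of the heat equation and Banach's fixed point theorem. The argument uses that $B$ is bounded and that stabilizability holds in the coercive sense. We leave open whether a test of the same kind, with operators in place of the scalar coefficients, is equally effective for boundary control or under exponential stabilizability alone.

\end{document}
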